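# Minimax rates in a regression model with additive and multiplicative noise of unknown laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the estimation of $r=f^2$ in the model $Y=f(X)U+V$ when the laws of both noises are unknown. Chesneau, El Kolei, Kou and Navarro obtained the rate $n^{-2s/(2s+d)}$ over Besov spaces and left its optimality open. We grade the noise by an order $\gamma\in(0,2]$, equal to $2$ for regular laws and to $1$ for a jump. We prove that the minimax mean integrated square error over all designs is, up to logarithms,
$$n^{-2s/\max\{\gamma s+d,\ 2s+(\gamma-1)d,\ 2s\}}.$$
One estimator attains it without knowing $s$, $\gamma$ or the design. Ignorance of the laws costs a power of $n$ exactly when $1<\gamma<2$ and $s>d$. For these $\gamma$, either noise alone allows a nearly parametric rate at finite smoothness, while the two together never do.

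*Keywords:* Nonparametric regression, multiplicative noise, non-regular models, minimax rates, adaptation, nonparametric frontier.

## 1 Introduction

We observe $(X_1,Y_1),\dots,(X_n,Y_n)$, where
$$Y_i=f(X_i)U_i+V_i,\qquad i\in\{1,\dots,n\}.\tag{1}$$
The triples $(X_i,U_i,V_i)$ are independent copies of a triple $(X,U,V)$ with independent components, and $X$ has law $\Pi$ on $[0,1]^d$. The target is $r=f^2$. Chesneau et al. (2019) estimate it by wavelet methods applied to the $Y_i^2$. For a uniform design and smoothness $s$, they bound the mean integrated square error by $(\ln n)n^{-2s/(2s+d)}$. They leave open whether this is optimal when the laws of $U$ and $V$ are not specified.

For $U=1$, (1) is additive regression, where singular errors accelerate estimation (Ibragimov and Has'minskii, 1981). With one-sided errors of sharpness $\gamma$ and $d=1$, the rate is $n^{-2s/(\gamma s+1)}$ (Hall and Van Keilegom, 2009), and Jirak et al. (2014) attain it adaptively. Baraud et al. (2017) treat unknown and possibly singular error densities under a Hellinger-type loss. Adaptation to the error law is studied by Kao et al. (2024), Compton and Valiant (2025) and Compton and Schramm (2026) in location and linear models, and by Young et al. (2026) at the classical nonparametric rate. Compton and Valiant also show that adaptation can have a polynomial price.

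For $V=0$ and a known uniform $U$, Chichignoud (2012) obtains the squared pointwise rate $n^{-2s/(s+d)}$. With both noises present, the minimax results known to us concern Gaussian speckle in imaging (Malekian et al., 2024; Jana, 2026). At a fixed noise level they give the classical rate.

Non-regular laws are natural in frontier estimation, where $U$ is a bounded efficiency and $V$ a measurement error. The methods for one noise do not carry over to this setting, because (1) has no residuals. Even if $f$ is known, an observation reveals neither $U_i$ nor $V_i$. The singularities of $\theta U+V$ move with $\theta$ in an unknown way, so they must be calibrated before they can measure $f$.

Our purpose is to determine the minimax rate for (1). The estimator keeps a list of candidates for $f$. At each resolution, every member of a finite set of noise laws selects one candidate, and the selected candidates form the next list. Fewer laws can be distinguished at coarser resolutions, so the list shrinks until the second moment suffices to finish. The laws themselves are never estimated. The lower bounds rest on pairs of densities whose oscillations resonate with each other.

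Section 2 contains preliminaries. Section 3 gives the assumptions, the estimator and the main results. Section 4 treats examples, and Section 5 contains the proofs.

## 2 Preliminaries on wavelets and on the noise

Throughout, $n$ is large, $L=\lceil\log_2n\rceil$, and $\|\cdot\|$ is the norm of $L^2(\Pi)$. The variables $Z,Z_1,Z_2,\dots$ are standard normal and independent of everything else.

### 2.1 Besov spaces and finite sets of wavelet series

We use the tensor wavelet basis of Cohen et al. (1993) on $[0,1]^d$, with regularity larger than $s$. We multiply the elements of level $j$ by $2^{-jd/2}$, so that they are uniformly bounded. The vector $c_j$ of level-$j$ coefficients of $r$ then satisfies
$$\|c_j\|_{\ell^p}\le C\,2^{-j(s-d/p)}\|r\|_{B^s_{p,q}}.\tag{2}$$

For $1\le k\le n$, take all combinations of at most $k$ basis elements of level at most $L^2$, with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. Clip their values to $[1,4]$, take square roots, and round down to $n^{-2}\mathbb Z$. This gives a set $\mathcal G_k$ of functions with values in $[1,2]$, and $\ln|\mathcal G_k|\le CkL^2$.

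### 2.2 Information at a given resolution

A *noise* $P$ is a product law for $(U,V)$. For $\theta\in[1,2]$ and $\rho\in(0,1]$, let $P_{\theta,\rho}$ be the law of $\theta U+V+\rho Z$.

Let $J_P(\rho)$ be the supremum of the $J>0$ with the following property, or $0$ if there is none. For every $\theta_0\in[1,2]$, some statistic $T$ has a differentiable mean $\mu(\theta)=\int T\,dP_{\theta,\rho}$ and satisfies
$$|\mu'(\theta)-1|\le\frac{|\theta-\theta_0|}{\rho},\qquad\int T^2\,dP_{\theta,\rho}\le\frac1J\qquad\text{for }\theta\in[1,2],\ |\theta-\theta_0|\le\rho.\tag{3}$$
Imposed only at $\theta=\theta_0$, (3) is the variational definition of Fisher information. So $J_P$ is a locally uniform version of the smoothed Fisher information of Gupta et al. (2022).

Averaging $T$ over additional Gaussian noise shows that $J_P$ is nonincreasing. Taking $\theta_0=1$ gives $\mu(1+\rho)-\mu(1)\ge\rho/2$, hence $J_P(\rho)\le16\rho^{-2}$.

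## 3 Assumptions, estimator and main results

Fix $p,q\in[1,\infty]$, $s>d/p$, $\gamma\in(0,2]$ and $A\ge1$.

- **A.1** The function $f$ takes its values in $[1,2]$.
- **A.2** We have $\mathbf EU^2=1$, at least one of $U,V$ is centered, and $\sigma^2=\mathbf EV^2$ is known.
- **A.3** We have $\mathbf Ee^{\sqrt{|U|/A}}\le2$ and $\mathbf Ee^{\sqrt{|V|/A}}\le2$.
- **A.4** The function $r$ is continuous and $\|r\|_{B^s_{p,q}}\le A$.
- **A.5** The noise has order $\gamma$, meaning that $J_P(\rho)\ge\rho^{\gamma-2}/A$ for all $\rho\in(0,1]$.

We put **H.1** = {A.1, A.2, A.3} and **H.2** = {A.1, …, A.5}. The design is arbitrary and unknown.

We write $a\lesssim b$ if $a\le Cb$, with $C$ depending only on the fixed parameters and the basis. We write $a\sim b$ if also $b\lesssim a$, and $a\approx b$ if $L^{-C}\le a/b\le L^C$.

Assumption A.2 is the normalization of Chesneau et al. (2019), and gives $\mathbf E[Y^2-\sigma^2\mid X]=r(X)$. The statistic $T(y)=y^2/(2\theta_0)$ shows that $J_P\gtrsim1$ under A.2 and A.3. So every such noise has order $2$, after enlarging $A$.

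**Finite sets of noises.** For $1\le j\le L$, let $\mathcal Q_j$ be a finite set of noises $Q$ with $J_Q(2^{-j})>0$. We say that $\mathcal Q_j$ *represents* $P$ if it contains a $Q$ with
$$\sup_{\theta\in[1,2]}\mathrm{TV}(P_{\theta,2^{-j}},Q_{\theta,2^{-j}})\le n^{-3},\qquad J_Q(2^{-j})\ge\tfrac12J_P(2^{-j}).\tag{4}$$
Unless stated otherwise we use the sets of Lemma 5.2, which depend only on $n$. For each $Q\in\mathcal Q_j$ and each $\theta_0$, fix a statistic $T_{\theta_0}$, with mean $\mu_{\theta_0}$, that satisfies (3) under $Q$ with $\rho=2^{-j}$ and $J=J_Q(2^{-j})/2$.

**Selection rule.** Given $N$ pairs $(X_i,W_i)$ and a finite family $\mathcal A$ of functions, form $G=\lceil16\ln(n|\mathcal A|)\rceil$ groups of $\lfloor N/G\rfloor$ pairs. Let $\hat\Delta(a,b)$ be a median of the group averages of $(W-a(X))^2-(W-b(X))^2$. Select a minimizer of $a\mapsto\max_b\hat\Delta(a,b)$, or any element if $G>N$. This is a median-of-means tournament in the spirit of Lugosi and Mendelson (2020).

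**The estimator.** Split the sample into blocks $0,\dots,L$ of size $\lfloor n/(L+1)\rfloor$. A *plan* is a sequence $(\kappa_1,\dots,\kappa_i)$ in $\{1,\dots,n\}$ with $1\le i\le L$. For each plan, proceed as follows.

1. Start from the list $\mathcal L_i=\mathcal G_{\kappa_i}$.
2. For $j=i-1,\dots,1$, build a list $\mathcal L_j$ with one entry for each $(g,Q)\in\mathcal G_{\kappa_j}\times\mathcal Q_j$. For $a\in\mathcal L_{j+1}$, let $\bar a$ be $a$ clipped to $[g-2^{-j}/L,\ g+2^{-j}/L]$. On block $j$, with responses $W=T_{g(X)}(Y+2^{-j}Z)$, select among the functions $x\mapsto\mu_{g(x)}(\bar a(x))$. The entry is the corresponding $\bar a$.
3. On block $0$, with $W=Y^2-\sigma^2$, select among the functions $a^2$, $a\in\mathcal L_1$.

Finally, on block $L$ and with $W=Y^2-\sigma^2$, select among the outputs of all plans. The result is $\hat r_n$.

Let $R_n=\inf_{\hat r}\sup\mathbf E\|\hat r-r\|^2$, where the supremum is over all designs and all $(f,P)$ satisfying H.2. Let $R_n^{\rm kn}$ be this risk when the estimator is told $P$. Let $R_n^{\rm un}$ be this risk when $P$ is unknown and $\Pi$ is uniform.

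**Theorem 3.1.** *Let $A$ be large enough, and put*
$$\nu_0=\max\{\gamma s+d,\ 2s\},\qquad\nu=\max\{\nu_0,\ 2s+(\gamma-1)d\}.$$

- *Under H.2, for every design,*
$$\mathbf E\|\hat r_n-r\|^2\lesssim L^{10+d/s}\,n^{-2s/\nu}.\tag{5a}$$
- *The minimax risks satisfy*
$$R_n\gtrsim n^{-2s/\nu},\qquad R_n^{\rm kn}\approx n^{-2s/\nu_0}.\tag{5b}$$
- *For the uniform design, $R_n^{\rm un}\gtrsim n^{-2s/\nu_0}$. If $1<\gamma<2$ and $s>d$, then also*
$$R_n^{\rm un}\gtrsim n^{-2s/(2s+\gamma-1)}+(nL)^{-2s/\nu_1},\qquad\nu_1=\min\{\nu,\ (\gamma+\tfrac12)s+\tfrac d2\}.\tag{5c}$$

Thus $R_n\approx n^{-2s/\nu}$, which improves on $n^{-2s/(2s+d)}$ by a power of $n$ whenever $\gamma<2$. We have $\nu>\nu_0$ exactly when $1<\gamma<2$ and $s>d$.

The extra term has a simple meaning. Calibrating the noise at $D$ values of $\theta$ can only use resolution $1/D$, and so costs $D/(nJ_P(1/D))\sim D^{\gamma-1}/n$. This is balanced against the squared bias $D^{-2s/d}$.

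For the uniform design, the theorem gives $R_n^{\rm un}\approx n^{-2s/\nu}$ except when both $1<\gamma<3/2$ and $s>d\ge2$. In that range we do not determine the exponent of $R_n^{\rm un}$. Even there, (5c) shows that it exceeds $R_n^{\rm kn}$ by a power of $n$.

The upper bound follows from an inequality that requires no power law for $J_P$.

**Theorem 3.2.** *Assume H.1, and suppose that each $\mathcal Q_j$ represents $P$. Let $H_j=\ln|\mathcal Q_j|$, and let $k_j$ be the least $k\le n$ with $\min_{g\in\mathcal G_k}\|g-f\|_\infty\le2^{-j}/L$. For every $1\le l\le L$ such that $k_l$ exists,*
$$\mathbf E\|\hat r_n-r\|^2\lesssim4^{-l}+\frac{L^5}n\max_{1\le j\le l}\frac{\min\{k_l,\ k_j+H_j\}}{J_P(2^{1-j})}.\tag{6}$$

The last result separates (1) from its two classical submodels.

**Theorem 3.3.** *Let $\gamma<2$, let $\Pi$ be uniform, and let $s$ be large enough in terms of $\gamma$ and $d$. If the class H.2 is restricted to $U=1$, or to $V=0$, the minimax risk is $\lesssim L/n$, although the remaining law is unknown.*

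For $1<\gamma<2$, (5c) excludes this rate at every finite $s>d$ when both noises are present.

**Remark 3.1.** Chesneau et al. (2019) allow $f$ to vanish and need only four moments, so A.1 and A.3 are stronger than their assumptions. Also, $\hat r_n$ searches through exponentially large sets. We make no claim about polynomial-time estimators.

## 4 Examples

**Proposition 4.1.** *Assume A.2 and A.3.*

*(i) Suppose that $U\le u_0$ and $V\le v_0$, with $u_0>0$ and $u_0\sim1$, and that*
$$\mathbb P(U\ge u_0-t)\,\mathbb P(V\ge v_0-t)\gtrsim t^\gamma,\qquad0<t\le1.$$
*Then $J_P(\rho)\gtrsim\rho^{\gamma-2}$.*

*(ii) Suppose that the Fisher information of $\theta\mapsto P_{\theta,\rho}$ is $\sim\rho^{\gamma-2}$, uniformly in $\theta$ and $\rho$. Then $J_P(\rho)\gtrsim\rho^{\gamma-2}\ln^{-12}(e/\rho)$.*

Part (i) covers frontier models, and requires neither densities nor known endpoints. Under (ii), wherever the singularities are located, (6) gives (5a) with a larger power of $L$.

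**From deterministic to stochastic frontiers.** The simulations of Chesneau et al. (2019) use a uniform $U$ and a small Gaussian $V$. For $V\sim\mathcal N(0,\sigma^2)$ with $\sigma\le1$, part (i) applied to $(U,0)$ gives $J_P(\rho)\gtrsim1/(\rho+\sigma)$. By (6) and Lemmas 5.2 and 5.3, the risk of $\hat r_n$ under A.1 and A.4 is at most a power of $L$ times
$$(\sigma/n)^{2s/(2s+d)}+n^{-2s/(s+d)}+n^{-1},$$
uniformly in $\sigma$.

**Regular noise.** Suppose that $V$ has finite Fisher information for location. By conditioning on $U$, the squared Hellinger distance between the laws of $\theta U+V$ and $\theta'U+V$ is $O(|\theta-\theta'|^2)$. Step 1 of the lower bound proof then gives the bound $n^{-2s/(2s+d)}$ for this particular noise, whatever $U$ is. In this case the nonlinear wavelet estimator of Chesneau et al. is optimal up to its logarithm.

## 5 Auxiliary results and proofs of the main results

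### 5.1 Auxiliary results

**Lemma 5.1.** *Let the $N$ pairs $(X_i,W_i)$ be i.i.d., with $\mathbf E[W\mid X]=a_0(X)$ and $\mathbf E[W^2\mid X]\le v$. Suppose that $a^2\le v$ for all $a\in\mathcal A$. With probability at least $1-n^{-2}$, the selected function satisfies*
$$\|\hat a-a_0\|\le\min_{a\in\mathcal A}\|a-a_0\|+C\sqrt{v\ln(n|\mathcal A|)/N}.$$

**Proof of Lemma 5.1.** Put $e(a)=\|a-a_0\|$ and $\eta=\sqrt{128vG/N}$. Since $e\le2\sqrt v$, we may assume $G\le N$.

The variable $(b-a)(2W-a-b)$ has mean $e(a)^2-e(b)^2$ and second moment at most $16v\|a-b\|^2$. By Chebyshev's inequality, a group average deviates from its mean by more than $\eta\|a-b\|$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-G/8}$. Hence, with probability at least $1-n^{-2}$, for all $a,b$,
$$|\hat\Delta(a,b)-e(a)^2+e(b)^2|\le\eta\,(e(a)+e(b)).$$

Let $a_*$ minimize $e$, with value $e_*$. Maximizing over $e(b)\ge e_*$ gives $\max_b\hat\Delta(a_*,b)\le2\eta e_*+\eta^2/4$. If $e(a)>e_*+2\eta$, then
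$$\hat\Delta(a,a_*)\ge(e(a)+e_*)(e(a)-e_*-\eta)>2\eta e_*+2\eta^2,$$
so $a$ is not selected. $\square$

**Lemma 5.2.** *There are sets $\mathcal Q_j$, depending only on $n$, with $\ln|\mathcal Q_j|\lesssim L^52^j$, that represent every noise satisfying A.2 and A.3.*

**Proof of Lemma 5.2.** We match moments, following an idea of Ghosal and van der Vaart (2001). Let $\rho=2^{-j}$. Cut $[-L^3,L^3)$ into $4L^3/\rho\le8nL^3$ intervals $I$ of length $\rho/2$, with left endpoints $u_I$. Put
$$\alpha_{I,k}=\mathbf E\big[((U-u_I)/\rho)^k\,\mathbf 1_{U\in I}\big].$$
The *type* of a noise consists of these numbers for $0\le k\le L$ and their analogues for $V$, all rounded down to $n^{-6}\mathbb Z$. The logarithm of the number of types is $\lesssim L^5/\rho$. From each type on which $J_Q(\rho)$ is not identically zero, keep one noise attaining at least half its supremum.

It remains to check the first part of (4) for $Q$ of the same type as $P$. By A.3, the marginals of $P$ give mass at most $n^{-4}$ to the complement of $[-L^3,L^3)$. By the case $k=0$, those of $Q$ give it mass $O(n^{-4})$.

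Let $\varphi$ be the normal density. The event $\{U\in I\}$ contributes
$$\sum_{k\ge0}\alpha_{I,k}\frac{(-\theta)^k}{k!}\,\rho^{-1}\varphi^{(k)}\Big(\frac{y-\theta u_I}\rho\Big)$$
to the density of $\theta U+\rho Z$. We have $\|\varphi^{(k)}\|_{L^1}\le\sqrt{k!}$ and $\sum_I\alpha_{I,k}\le2^{-k}$. So the densities under $P$ and $Q$ differ in $L^1$ by at most
$$O(n^{-4})+8nL^3n^{-6}\sum_{k\le L}\frac{2^k}{\sqrt{k!}}+2\sum_{k>L}\frac1{\sqrt{k!}}=O(n^{-4}).$$
The same holds for $V+\rho Z$. Convolution contracts total variation, so replacing first $U$ and then $V$ proves (4). $\square$

**Lemma 5.3.** *Under A.1 and A.4, $\min_{g\in\mathcal G_k}\|g-f\|_\infty\lesssim k^{-s/d}+n^{-1}$.*

**Proof of Lemma 5.3.** We use the compression rule of Birgé and Massart (2000). We may assume that $k$ is large. Fix $0<\eta<sp-d$. Keep all coefficients of $r$ up to level $j_0$, and the $\lfloor2^{j_0d-\eta(j-j_0)}\rfloor$ largest at each level $j>j_0$. For a suitable $j_0$ with $2^{j_0d}\sim k$, this keeps at most $k$ coefficients, all of level $O(L)$. By (2), the uniform error is
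$$\lesssim\sum_{j>j_0}2^{-j(s-d/p)}\,2^{-(j_0d-\eta(j-j_0))/p}\lesssim2^{-j_0s}.$$
Rounding adds $O(1/n)$. Clipping and taking square roots do not increase the error. $\square$

**Proof of Proposition 4.1.** Since $J_P\gtrsim1$, we may assume that $\rho$ is small.

(i) Put $\lambda=c_1/\rho$ with $c_1\le1$, and $T_0(y)=e^{\lambda(y-\theta_0u_0-v_0)}$. Its mean is
$$M(\theta)=e^{c_1^2/2+\lambda(\theta-\theta_0)u_0}\ \mathbf Ee^{-\lambda\theta(u_0-U)}\ \mathbf Ee^{-\lambda(v_0-V)}.$$
For $|\theta-\theta_0|\le\rho$ we have $M(\theta)\gtrsim\lambda^{-\gamma}$, and the second moment of $T_0$ is $\lesssim M(\theta)$.

The ratios $M'/(\lambda M)$ and $M''/(\lambda^2M)$ are the first two moments of $U$ under its law tilted by $e^{\lambda\theta U}$. The event $\{U<u_0/2\}$ contributes $O(\lambda^\gamma e^{-\lambda u_0/2})$ to the tilted mass and to these moments. Hence
$$M'\sim\lambda M,\qquad|M''|\lesssim\lambda^2M,\qquad M(\theta)\sim M(\theta_0),$$
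with constants independent of $c_1$. For $c_1$ small, $T=T_0/M'(\theta_0)$ therefore has $|\mu''|\le1/\rho$ and second moment $\lesssim\rho^{2-\gamma}$.

(ii) Put $I=\rho^{\gamma-2}$, $\ell=\ln(1/\rho)$ and $h=\rho\ell^{-4}$. The score $S$ at $\theta_0$ is a conditional expectation of $UZ/\rho$, so $\mathbf ES^4\lesssim\rho^{-4}$. Let $T_0=S\mathbf 1_{|S|\le\rho^{-3}}$, with mean $M(\theta)$. Then $M'(\theta_0)=\mathbf ES^2-O(\rho^2)\sim I$.

Let $|\theta-\theta_0|\le h$. The likelihood ratio of $(U,V,\theta U+V+\rho Z)$ with respect to its law at $\theta_0$ is bounded on $\{|U|\le\ell^3,|Z|\le\ell\}$. The complement has probability $o(\rho^6)$. So $T_0$ has second moment $\lesssim I$, and $|M'(\theta)|\lesssim I$ by the Cauchy–Schwarz inequality.

Moreover,
$$|M^{(k)}|\le\rho^{-3-k}\sqrt{k!}\ \mathbf E|U|^k\le2\rho^{-3-k}\sqrt{k!}\,A^k(2k)!.$$
Hence the Taylor polynomial of $M'$ of degree $\lceil\ell\rceil$ and its derivative approximate $M'$ and $M''$ within $o(1)$ on this interval. Markov's inequality for polynomials gives $|M''|\lesssim\ell^2I/h$. Averaging $T_0/M'(\theta_0)$ over additional Gaussian noise yields $J_P(\rho/(C\ell^6))\gtrsim I$, which proves the claim. $\square$

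**The least favorable noises.** Let $1<\gamma<2$ and $\delta=(\gamma-1)/4$, and write $\hat h(\xi)=\int e^{i\xi u}h(u)\,du$. Put
$$F(u)=\frac{\sin(17u/4)}{\pi u}\prod_{k\ge1}\frac{\sin(ck^{-4/3}u)}{ck^{-4/3}u},\qquad F_2(v)=\tfrac12F(v/2),$$
where $c\sum_kk^{-4/3}=1/4$. Then $\hat F=1$ on $[-4,4]$, $\hat F=0$ outside $(-9/2,9/2)$, and $|F(u)|+|F'(u)|\lesssim e^{-|u|^{2/3}}$.

Let $\psi$ be $F^2*e^{-\sqrt{|\cdot|}}$, rescaled to a density of variance one. It is even and has compact spectrum. It satisfies $\psi(u)\sim e^{-c_0\sqrt{|u|}}$ for some $c_0>0$, and $|\psi'|\lesssim\psi$. Put $\psi_\theta(y)=\int\psi(u)\psi(y-\theta u)\,du$.

Let $\Xi=F^2(\cdot/9)*(1/\psi)$ and $\|h\|_*^2=\int|h|^2\Xi$. Then $\Xi\sim1/\psi$. The spectrum of $F^2(\cdot/9)$ lies in $[-1,1]$. By Fubini's theorem, functions whose spectra are more than $1$ apart are therefore orthogonal for $\|\cdot\|_*$.

Let $m_0$ be a large constant and $a_m=m^{-1/2-\delta}$. As densities for $U$ and $V$ we consider
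$$\psi(u)+2\sum_{m\ge m_0}\varsigma_ma_mF(u-\iota_m)\cos(\zeta_mu),\qquad\psi(v)+2\sum_lb_lF_2(v-z_l)\cos(\xi_lv).\tag{7}$$
The parameters satisfy the following conditions:

- $\varsigma_m,\iota_m\in\{-1,1\}$, $\zeta_{m_0}=10m_0$ and $9\le\zeta_{m+1}-\zeta_m\le11$;
- $|z_l|\le2$, and the $\xi_l\ge6m_0$ are at least $6$ apart;
- $\sum_{R\le\xi_l\le2R}b_l^2\sim R^{-2\delta}$ for $R\ge20m_0$.

Group the terms of each series into dyadic blocks of indices. Call the series *admissible* if the uniform norms of its blocks, after division by $\psi$, add up to at most $1/2$.

**Lemma 5.4.**

*(a) Suppose that the $\zeta_m$ with $2^i\le m<2^{i+1}$ lie in $N_i^{-1}\mathbb Z$, where $N_i\le2^{C_1i}$. Let the $\varsigma_m$ be independent uniform signs, and let $m_0$ be large in terms of $\gamma$ and $C_1$. Then the first series is admissible with probability at least $15/16$. So is the second, if $b_m=\pm\varsigma_ma_m$, $z_m=\pm3/2$ and $\xi_m=20m/3$ for $m\ge m_0$, with fixed signs $\pm$.*

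*(b) If both series are admissible, (7) defines a noise satisfying A.2, A.3 and A.5, with $\sigma^2=1$ and $A$ a constant.*

*(c) In that case the density $\pi_\theta$ of $\theta U+V$ satisfies $\psi\lesssim\pi_\theta\lesssim1$, and*
$$\pi_\theta(y)=\psi_\theta(y)+2\sum_l\sum_m\varsigma_ma_mb_l\operatorname{Re}\big\{e^{i\xi_ly}\,\mathcal K_{ml}(\theta,\zeta_m-\theta\xi_l;y)\big\},\tag{8}$$
*where*
$$\mathcal K_{ml}(\theta,\Delta;y)=\int F(u-\iota_m)F_2(y-z_l-\theta u)e^{i\Delta u}\,du$$
*vanishes for $|\Delta|\ge9$. The functions $\partial_\theta\psi_\theta$, $\mathcal K_{ml}$, $\partial_\theta\mathcal K_{ml}$ and $\partial_\Delta\mathcal K_{ml}$ are uniformly bounded in $\|\cdot\|_*$. The term of index $l$ has spectrum in $\pm[\xi_l-9/4,\xi_l+9/4]$.*

**Proof of Lemma 5.4.** (a) This is the argument of Salem and Zygmund (1954). Split block $i$ according to the two values of the shift. Each part is a function of size $O(\psi)$ times a random sum $\sum\pm a_m\cos(\zeta_mu)$, with $\sum a_m^2\le2^{-2i\delta}$.

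At a fixed point, this sum exceeds $2^{-i\delta/2}$ in modulus with probability at most $2\exp(-2^{i\delta}/2)$. It has period $2\pi N_i$ and Lipschitz constant $O(4^i)$. Take a union bound over a grid of mesh $8^{-i}$ and over $i$. The norms then add up to $O(m_0^{-\delta/2})$, with probability tending to one as $m_0\to\infty$. The second series is treated in the same way.

(c) Both densities lie between $\psi/2$ and $3\psi/2$. So $\pi_\theta$ is bounded and $\pi_\theta\ge\psi_\theta/4\gtrsim\psi$.

Expand the convolution. The cross terms between $\psi$ and an oscillating term vanish because their spectra are disjoint. The function $u\mapsto F(u-\iota_m)F_2(y-z_l-\theta u)$ has spectrum in $[-9,9]$. So the product formula for cosines gives (8), and $\mathcal K_{ml}=0$ for $|\Delta|\ge9$. The spectrum of the term of index $l$ lies in that of $F_2(v-z_l)\cos(\xi_lv)$.

The four listed functions are bounded by a constant times
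$$\int(1+|u|)\psi(u)\psi(y-\theta u)\,du\lesssim\psi(y)^{3/5},$$
because $\sqrt{|u|}+\sqrt{|y-\theta u|}\ge\sqrt{|y|/2}$. Finally, $\|\psi^{3/5}\|_*<\infty$.

(b) The oscillating terms have no spectrum near $0$, so all their moments vanish. This gives A.2, and the bound $3\psi/2$ gives A.3.

For A.5 it suffices to treat $\rho=1/(12R)$ with $R\ge20m_0$. Fix $\theta_0$, and let $\Phi_\theta$ be the characteristic function of $P_{\theta,\rho}$. Put
$$S=\Big\{\xi\in\bigcup_{R\le\xi_l\le2R}[\xi_l-2,\xi_l+2]\ :\ \min_m|\theta_0\xi-\zeta_m|\le15/4\Big\}.$$
The gaps between the intervals $[\zeta_m-15/4,\zeta_m+15/4]$ have length at most $7/2$. So $S$ has measure at least $1/4$ in each interval of the union.

For $\xi\in S$ and $|\theta-\theta_0|\le\rho$, the point $\theta\xi$ stays within $4$ of the same $\zeta_m$. Hence
$$\Phi_\theta(\xi)=\Phi_{\theta_0}(\xi)e^{\pm i(\theta-\theta_0)\xi},\qquad|\Phi_{\theta_0}(\xi)|\gtrsim R^{-1/2-\delta}|b_l|.$$
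It follows that $I:=\int_S\xi^2|\Phi_{\theta_0}|^2\,d\xi\gtrsim R^{1-4\delta}=R^{2-\gamma}$. Take
$$T(y)=I^{-1}\operatorname{Re}\int_S\overline{\partial_\theta\Phi_{\theta_0}(\xi)}\,e^{i\xi y}\,d\xi.$$
Then $\mu'(\theta)$ is a weighted average of $\cos((\theta-\theta_0)\xi)$ over $S$, so $|\mu'(\theta)-1|\le3R|\theta-\theta_0|$. The density of $P_{\theta,\rho}$ is bounded, so Plancherel's identity bounds the second moment of $T$ by $C/I$. This proves A.5. $\square$

### 5.2 Proofs of the main results

**Proof of Theorem 3.2.** Let $M$ be the maximum in (6). Let $i\le l$ be the least index with $k_l\le k_i+H_i$, and consider the plan $(k_1,\dots,k_{i-1},k_l)$. For $j\le i$,
$$\ln(n|\mathcal L_j|)\lesssim L^2\min\{k_l,k_j+H_j\}\le L^2M\,J_P(2^{1-j}).\tag{9}$$
Put $e_j=\min_{a\in\mathcal L_j}\|a-f\|$, so that $e_i\le2^{-l}$.

Fix $j<i$ and condition on $\mathcal L_{j+1}$, which is independent of block $j$. Choose $g\in\mathcal G_{k_j}$ with $\|g-f\|_\infty\le2^{-j}/L$, and choose $Q$ as in (4). At a cost $n^{-2}$ in probability, we may suppose that the smoothed observations of block $j$ are generated with the noise $Q$. Then
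$$\mathbf E[W\mid X]=\mu_{g(X)}(f(X)),\qquad\mathbf E[W^2\mid X]\le v:=4/J_P(2^{-j}),$$
and all candidates are bounded by $\sqrt v$.

We have $|\bar a-f|\le|a-f|$. By (3), the slope of $\mu_{g(x)}$ between $\bar a(x)$ and $f(x)$ lies in $[1-1/L,1+1/L]$. Apply Lemma 5.1 and (9) to the entry indexed by $(g,Q)$. With probability at least $1-2n^{-2}$,
$$e_j\le\frac{L+1}{L-1}\,e_{j+1}+C\sqrt{L^3M/n}.$$
The $L$th power of $(L+1)/(L-1)$ is bounded, so $e_1\lesssim2^{-l}+\sqrt{L^5M/n}$.

In the last two selections Lemma 5.1 applies with $v\lesssim1$. We have $\|a^2-r\|\le4\|a-f\|$, and there are at most $Ln^L$ plans. Also $J_P(1)\le16$, so $M\ge1/16$. By (9), these selections add $O(\sqrt{L^3M/n})$ to the error. The total failure probability is $O(L/n^2)$ and the loss is at most $9$. This proves (6). $\square$

**Proof of (5a).** Put $\beta=d/s$ and $\varepsilon=n^{-s/\nu}\ge n^{-1/2}$, and choose $2^{-l}\sim\varepsilon$. By Lemma 5.3, $k_j\lesssim(L2^j)^\beta=o(n)$ for $j\le l$. By Lemma 5.2 and A.5,
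$$M\lesssim L^{5+\beta}\max_{j\le l}\Big(2^{j(\beta+\gamma-2)}+\min\{\varepsilon^{-\beta},2^j\}\,2^{j(\gamma-2)}\Big).$$
The first term is $\lesssim\varepsilon^{-(\beta+\gamma-2)_+}$. The second is at most $1$ if $\gamma\le1$. If $\gamma>1$, it is at most $\varepsilon^{-\beta(\gamma-1)}$, since $\min\{x,y\}\le x^{\gamma-1}y^{2-\gamma}$.

So $M\lesssim L^{5+\beta}\varepsilon^{2-\nu/s}=L^{5+\beta}n\varepsilon^2$, and (6) gives (5a).

If $P$ is known, take $\mathcal Q_j=\{P\}$. The second term disappears, and $\varepsilon=n^{-s/\nu_0}$ gives the upper bound on $R_n^{\rm kn}$. $\square$

**Proof of the lower bounds in Theorem 3.1.** We use the lemmas of Assouad, Fano and Varshamov–Gilbert in their usual forms (Tsybakov, 2009, Chapter 2).

Fix a smooth $\omega:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$, with $\omega(0)=1$. For an integer $K$, put $D=K^d$ and $\varepsilon=K^{-s}$. Given points $x^{(k)}$ at least $1/K$ apart in the maximum norm, put $\Omega_k(x)=\prod_i\omega(K(x_i-x_i^{(k)}))$. For an affine $f_0$, let
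$$f_w=f_0+\varepsilon\sum_kw_k\Omega_k,\qquad|w_k|\le1.$$
The derivatives of order $m$ of $f_w^2-f_0^2$ are $O(K^{m-s})$. By interpolation, A.4 holds for $A$ large.

*Step 1: the terms of $\nu_0$.* Take the uniform design, $f_0=3/2$, and the centers of the $D$ grid cubes as the $x^{(k)}$. Suppose that the squared Hellinger distance between the laws of $\theta U+V$ and $\theta'U+V$ is $\lesssim|\theta-\theta'|^\gamma$. For $K=\lceil n^{1/(\gamma s+d)}\rceil$, neighbors in $\{0,1\}^D$ are at squared Hellinger distance $\lesssim\varepsilon^\gamma/D\le1/n$ per observation. Assouad's lemma gives the bound $\varepsilon^2\sim n^{-2s/(\gamma s+d)}$, even if the noise is known.

For $\gamma=2$, take $U=1$ and a Gaussian $V$. For $\gamma<2$, take $U=1$ and let $\gamma-V$ have the gamma law of shape $\gamma$. This noise has order $\gamma$ by Proposition 4.1(i). A shift by $t\in(0,1]$ has squared Hellinger distance
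$$\lesssim\int_0^{2t}x^{\gamma-1}dx+t^2\int_t^\infty(1+x^{-2})x^{\gamma-1}e^{-x}dx\lesssim t^\gamma.$$

Next take $V=0$, let $\sqrt bU$ be Bernoulli with parameter $b$, and let $r=2b$. Then $Y/\sqrt2$ is Bernoulli with parameter $b$, and Proposition 4.1(i) applies. The two values $b=1/2$ and $b=1/2+n^{-1/2}$ give $R_n^{\rm un}\gtrsim1/n$.

For a known noise, let $\Pi$ give mass $1/n$ to $(1,\dots,1)$ and the rest to the origin. Comparing $f=1$ with $f=1+x_1$ gives $R_n^{\rm kn}\gtrsim1/n$.

This settles all claims involving $\nu_0$. From now on $1<\gamma<2$ and $s>d$, so that $\nu=2s+(\gamma-1)d$ and $\varepsilon D\to0$.

*Step 2: hiding a change of $f$ in the law of $U$.* Let $K=\lceil n^{1/\nu}\rceil$, $f_0(x)=1+x_1$ and $t_k=1+(k-\frac12)/D$ for $1\le k\le D$. Let $x^{(k)}$ have first coordinate $t_k-1$, and let its other coordinates run periodically through the $K^{d-1}$ grid centers of $[0,1]^{d-1}$. These points are $1/K$-separated. The design is uniform on $[0,1]$ if $d=1$, and uniform on these points if $d\ge2$.

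Let $w_k\in\{0,1\}$ for those $k$ whose cell $[t_k-\frac1{2D},t_k+\frac1{2D}]$ lies in $[5/4,7/4]$, and let $w_k=0$ otherwise. With $t=1+x_1$, on the support of the design,
$$f_w(x)=\theta_w(t):=t+\varepsilon\sum_kw_k\,\omega(D(t-t_k)).$$

In (7) take $\xi_l=2^l\ge6m_0$, $b_l=2^{-l\delta}$ and $z_l=0$. This series is admissible and does not depend on $w$. For $U$ take $\iota_m=1$ and
$$\zeta_m(w)=10m+\sum_kw_k\frac{\lfloor n\Gamma_k(10m)\rfloor}n,\qquad\Gamma_k(\zeta)=\varepsilon\sum_{l:\,2^l\ge D}2^l\omega\big(D(2^{-l}\zeta-t_k)\big).$$
All these bumps have disjoint supports, so $\sum_kw_k\Gamma_k$ has Lipschitz constant $O(\varepsilon D)=o(1)$. The conditions on the $\zeta_m$ follow.

A frequency is moved only if $10m\ge D$, and $n\le D^{\nu/d}$. So Lemma 5.4(a) applies for each $w$. Fix $\varsigma$ such that at least $7/8$ of the $w$ give admissible series.

Let $w,w'$ be admissible and differ only at $k$. We compare the expansions (8) at a given $t$, writing $\Delta(w)=\zeta_m(w)-2^l\theta_w(t)$. For each $l$, boundedly many $m$ contribute, and they satisfy $a_mb_l\lesssim2^{-l\gamma/2}$. The difference $|\theta_w(t)-\theta_{w'}(t)|$ is at most $\varepsilon$ and vanishes outside cell $k$.

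- Let $2^l<D$, and let $2^{l_0}$ be the least power of two that is at least $D$. The contributing frequencies are at most $2^{l_0}+9<\frac542^{l_0}$, so they have not been moved. Thus $|\Delta(w)-\Delta(w')|\le\varepsilon2^l$, and this difference vanishes outside cell $k$.
- Let $2^l\ge D$. Then, up to an error $1/n$,
$$\Delta(w)=10m-2^lt+\sum_{k'}w_{k'}\{\Gamma_{k'}(10m)-\Gamma_{k'}(2^lt)\}.$$
A contributing $m$ therefore has $|10m-2^lt|\le10$, and so $|\Delta(w)-\Delta(w')|\lesssim\varepsilon D$. This difference vanishes unless $t$ is in cell $k$ or $\Gamma_k(10m)\ne0$. In both cases $|t-t_k|\le11/D$.

By Lemma 5.4(c), the two conditional densities of $Y$ coincide when $|t-t_k|>11/D$. Otherwise their distance in $\|\cdot\|_*$ is
$$\lesssim\varepsilon+\varepsilon\sum_{2^l<D}2^{l(1-\gamma/2)}+\varepsilon D\sum_{2^l\ge D}2^{-l\gamma/2}\lesssim\varepsilon D^{1-\gamma/2}.$$
Since these densities are $\gtrsim\psi$, the $\chi^2$ divergence per observation is $\lesssim\varepsilon^2D^{1-\gamma}\le1/n$. So every test between $w$ and $w'$ has a sum of error probabilities $\gtrsim1$.

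The functions $f_w^2$ and $f_{w'}^2$ are at squared distance $\gtrsim\varepsilon^2/D$ on cell $k$. Hence, for any estimator, the expected losses on that cell under $w$ and $w'$ have sum $\gtrsim\varepsilon^2/D$. In each direction $k$, at least $3/4$ of the edges have two admissible endpoints. Summing over these edges and over $k$ shows that the average risk over admissible $w$ is $\gtrsim\varepsilon^2$. This completes (5b).

The construction for $d=1$, regarded as depending on $x_1$ only, is valid for the uniform design in any dimension. It gives the first term of (5c).

*Step 3: hiding the direction in which the oscillations move.* Let $K=\lceil(nL)^{1/\nu_1}\rceil$, so that
$$n\varepsilon^2D^{1-\gamma}\le1/L,\qquad n\varepsilon^{\gamma+1/2}D^{-1/2}\le1/L.\tag{10}$$
Use the uniform design, the grid centers, $f_0=3/2$ and $w\in\{-1,1\}^D$. Write $f_w(x)=3/2+t$, and note that $|t|\le\varepsilon$ does not depend on $w$.

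Let $m_1=\lfloor1/(30\varepsilon)\rfloor$ and let $\tau=(\tau_m)$ be a sequence of signs. In (7) take $\zeta_m=10m$, $\xi_m=20m/3$, $z_m=-3\iota_m/2$, and
$$(\iota_m,b_m)=(\tau_m,\ \varsigma_ma_m)\ \text{ for }m\le m_1,\qquad(\iota_m,b_m)=(1,\ \tau_m\varsigma_ma_m)\ \text{ for }m>m_1.$$
By Lemma 5.4(a), we can fix $\varsigma$ such that, for uniform $\tau$, both $\tau$ and $-\tau$ are admissible with probability at least $3/4$. The prior on $\tau$ is the uniform law conditioned on this event.

If $m\le2m_1$ and $|\xi-\xi_m|\le9/4$, then $|(3/2+t)\xi-\zeta_m|\le4$. So the term of index $l=m$ in (8) has Fourier transform $\varsigma_ma_mb_m\hat F_2(\xi-\xi_m)e^{i\iota_mt\xi}$ for $\xi>0$. It therefore equals
$$\varsigma_ma_mb_m\,g_m(y-\iota_mt),\qquad g_m(y)=2F_2(y)\cos(\xi_my).$$
For every $m>m_1$, the term of index $l=m$ involves only components of $U$ of index larger than $m_1$. It is thus of the form $\tau_mh_m$, with $h_m$ independent of $\tau$ and $\|h_m\|_*\lesssim a_m^2$.

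For $m_0\le m\le m_1$, put $h_m=\frac12a_m^2\{g_m(\cdot-t)-g_m(\cdot+t)\}$, so that $\|h_m\|_*\lesssim a_m^2\varepsilon m$. Put also $h_0=\frac12(\psi_{3/2+t}-\psi_{3/2-t})$ and $\tau_0=1$. The density of $(X,Y)$ is then
$$\pi^0+\sum_m\tau_mh_m,$$
where $\pi^0$ depends on neither $w$ nor $\tau$. It is the average of the four densities with parameters $(\pm w,\pm\tau)$, so it is a density and $\pi^0\gtrsim\psi$.

Let $\langle\cdot,\cdot\rangle_0$ be the inner product of $L^2(dx\,dy/\pi^0)$. For each $x$, the $h_m$ are orthogonal for $\|\cdot\|_*$. Hence, for real $c_m$,
$$n\Big\|\sum_mc_mh_m\Big\|_0^2\le\sum_m\lambda_mc_m^2,\qquad\lambda_0=Cn\varepsilon^2,\quad\lambda_m=Cn\,m^{-1-\gamma}\min\{1,\varepsilon^2m^2\}.\tag{11}$$
By (10), $\lambda_m\le1/4$ for $m>D$, and
$$\Lambda_1:=\sum_{m\le D}\lambda_m\lesssim\frac DL,\qquad\Lambda_2:=\sum_{m>D}\lambda_m^2\lesssim L\big(n^2\varepsilon^4D^{3-2\gamma}+n^2\varepsilon^{2\gamma+1}\big)\lesssim\frac DL.$$

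Let $\mathbb M_w$ be the law of the sample averaged over the prior, and let $\mathbb M^0=(\pi^0)^{\otimes n}$. For independent uniform $\tau,\tau'$,
$$1+\chi^2(\mathbb M_w,\mathbb M^0)\le2\,\mathbf E\exp\Big(n\Big\langle\sum_m\tau_mh_m,\sum_m\tau'_mh_m\Big\rangle_0\Big).$$
Condition on the signs with $m\le D$. Let $b,b'$ be the corresponding parts of the two sums, multiplied by $\sqrt n$. Their squared norms are at most $\Lambda_1$. Since $\cosh x\le e^{x^2/2}$, replacing the other signs by standard normal variables, first in one sum and then in the other, can only increase the expectation.

By (11), the covariance of $\sqrt n\sum_{m>D}\tau_mh_m$ has eigenvalues $\eta_i\le1/4$, with $\sum\eta_i^2\le\Lambda_2$. Let $b^{(i)},b'^{(i)}$ be the coordinates of $b,b'$ in an eigenbasis. The Gaussian expectation equals
$$\prod_i(1-\eta_i^2)^{-1/2}\exp\frac{b^{(i)}b'^{(i)}+\frac{\eta_i}2\{(b^{(i)})^2+(b'^{(i)})^2\}}{1-\eta_i^2}\le e^{\Lambda_2+2\Lambda_1}.$$
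So the Kullback divergence of $\mathbb M_w$ from $\mathbb M^0$ is $o(D)$, uniformly in $w$.

The Varshamov–Gilbert lemma provides $2^{D/8}$ vectors $w$ whose functions $f_w^2$ are at mutual distance $\gtrsim\varepsilon$. Fano's lemma gives $R_n^{\rm un}\gtrsim\varepsilon^2$, which completes (5c). $\square$

**Proof of Theorem 3.3.** Use four equal blocks, and put $k=\lceil n^{d/(2s)}\rceil$ and $\rho=n^{-1/40}$. Each statement below holds with probability $1-O(1/n)$.

*Pilot.* On the first block, select among the $g^2$, $g\in\mathcal G_k$, with $W=Y^2-\sigma^2$. By Lemmas 5.1 and 5.3, the error is $\lesssim L\sqrt{k/n}$. Project onto the wavelets of level at most $j$, where $2^{j(s-d)}\sim\sqrt n$. By (2), the uniform error is then $\lesssim2^{jd/2}L\sqrt{k/n}$. For $s$ large, clipping and taking the square root gives $\tilde f$ with values in $[1,2]$ and $\|\tilde f-f\|_\infty\le n^{-1/2}/\rho$.

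*The law.* On the second block, form the residuals $Y-\tilde f(X)$ if $U=1$, or $Y/\tilde f(X)$ if $V=0$. By A.3 and the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical law is within $o(n^{-1/3})$ of the unknown law in the $L^1$ Wasserstein distance. From a countable dense subset of the restricted class, choose a noise $Q$ within $n^{-1/3}$ of this empirical law. Then
$$\sup_\theta\mathrm{TV}(P_{\theta,\rho},Q_{\theta,\rho})\lesssim n^{-1/3}/\rho\le\rho^{12}.$$

Take $T$ satisfying (3) for $Q$ at $\theta_0=3/2$, with $J\gtrsim\rho^{\gamma-2}$, and set it to zero where $|T|>\rho^{-4}$. The score has $L^4$ norm $\lesssim1/\rho$. By Hölder's inequality, the truncation therefore changes the mean by a function with Lipschitz constant $O(\rho)$.

Passing from $Q$ to $P$ changes the second moment by $O(\rho^4)$. It changes the mean by a function that is $O(\rho^8)$ and has second derivative $O(\rho^{-6})$, hence first derivative $O(\rho)$.

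*Correction.* Put $Y^*=Y-\tilde f(X)+3/2$ if $U=1$, or $Y^*=3Y/(2\tilde f(X))$ if $V=0$. For a function $a$, define $a^*$ by the same formula. Then $(X,Y^*)$ follows (1) with the same noise and the function $f^*$, and $\|f^*-3/2\|_\infty\lesssim n^{-1/2}/\rho$. So $W=T(Y^*+\rho Z)$ satisfies
$$\mathbf E[W\mid X]=c+f^*(X)+O(n^{-1/2}),\qquad\mathbf E[W^2\mid X]\le v:=C\rho^{2-\gamma},$$
with an unknown constant $c=O(1)$.

On the third block, select among the functions $c'+g^*$ clipped to $[-\sqrt v,\sqrt v]$, where $g\in\mathcal G_k$ and $c'\in n^{-1}\mathbb Z\cap[-L,L]$. This estimates $c+f^*$ within $O(n^{-1/2}+L\sqrt{vk/n})$, which is $O(n^{-1/2})$ for $s$ large.

For each grid value of $c$, solve for $f$ and clip to $[1,2]$. One of these $O(nL)$ functions is within $O(n^{-1/2})$ of $f$. Selecting among their squares on the fourth block, with $W=Y^2-\sigma^2$, gives risk $O(L/n)$. $\square$
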